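\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\psdcone}[2]{\cS_+^{#1,(#2)}}
\newcommand{\psd}{\succeq}
\newcommand{\pd}{\succ}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\End}{End}

\title{Multiplier-free spectrahedral representations of derivative\\ relaxations of the positive semidefinite cone}
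\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E_d(X)$ be the $d$th elementary symmetric polynomial in the eigenvalues of a real symmetric $n\times n$ matrix $X$. Saunderson, for $d=n-1$, and Kummer, for all $d$, described the hyperbolicity cone of $E_d$ by a linear matrix inequality whose determinant is $E_d$ times an extra factor, or multiplier. We determine when the multiplier can be avoided. For $n\geq 4$, the power $E_{n-1}^s$ has a definite determinantal representation if and only if the Radon--Hurwitz number of $s$ is at least $n$, and we find all such representations. The multiplier can therefore be removed from the first derivative relaxation, but only at exponential cost. For $3\leq d\leq n-2$ no power of $E_d$ has such a representation, and on complex Hermitian matrices the same is true for $3\leq d\leq n-1$. We also strengthen Kummer's lifting theorem: every permutation-equivariant matrix pencil on a short representation lifts to a pencil on symmetric matrices without acquiring any new eigenvalues. This can fail when just one irreducible constituent is not short.
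\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

\paragraph{Hyperbolic polynomials and determinantal representations}
Let $p$ be a homogeneous polynomial on a real vector space, with $p(e)>0$. It is \emph{hyperbolic with respect to $e$} if $t\mapsto p(te-x)$ is real-rooted for every $x$. The points $x$ for which all these roots are non-negative form the \emph{hyperbolicity cone} $\Lambda_+(p,e)$. This cone is convex, and any of its interior points can take the place of $e$~\cite{Gar59}.

A \emph{pencil} is a linear map $A$ with values in the real symmetric matrices of some size. A \emph{definite determinantal representation} of $p$ is a pencil with $A(e)\pd 0$ such that $\det A(x)$ is a positive constant multiple of $p(x)$. It gives the \emph{spectrahedral representation} $\Lambda_+(p,e)=\{x: A(x)\psd 0\}$.

We write $\cS^n$ and $\cH^n$ for the real symmetric and complex Hermitian $n\times n$ matrices. On these spaces $e$ is always the identity. We write $\nul(B)$ for the dimension of the kernel of $B$. The compression of $B$ to a subspace $W$, that is, the matrix of its restriction as a form in an orthonormal basis of $W$, is denoted by $B|_W$.

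\paragraph{Derivative relaxations}
If $c$ is an interior point of $\Lambda_+(p,e)$, then the directional derivative $D_cp$ is hyperbolic and its cone contains that of $p$~\cite{Gar59,Ren06}. By a \emph{$k$-fold derivative of the determinant} on $\cS^n$ or $\cH^n$ we mean a polynomial
\[ D_{C_1}D_{C_2}\cdots D_{C_k}\det,\qquad C_1,\ldots,C_k\pd 0,\]
with the $C_i$ in the same space. Its hyperbolicity cone contains all positive semidefinite matrices. Taking every $C_i=I$ gives $k!\,E_{n-k}$, where $E_d(X)=e_d(\lambda(X))$ is the elementary symmetric polynomial of degree $d$ in the vector $\lambda(X)$ of eigenvalues. The cone of $E_{n-k}$ in $\cS^n$ is the \emph{$k$th derivative relaxation} $\psdcone{n}{k}$ of the positive semidefinite cone.

\paragraph{Multipliers}
Saunderson~\cite{Sau18} found a spectrahedral representation of $\psdcone{n}{1}$ of size $\binom{n+1}{2}-1$. Up to a constant, its determinant is
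\[ q(X)E_{n-1}(X),\qquad\textup{where}\quad q(X)=\prod_{i<j}(\lambda_i(X)+\lambda_j(X)).\]
The factor $q$ is a \emph{multiplier}: it appears in the determinant but does not change the cone. Its presence prevents the construction from being iterated~\cite[Section 3.2]{Sau18}. Kummer's representations of the cones $\psdcone{n}{k}$~\cite{Kum21} have multipliers too.

In this paper we ask whether such factors are necessary. Can $\psdcone{n}{k}$ be represented by a pencil whose determinant is just a power of $E_{n-k}$? Following~\cite{KS23}, we call $p$ \emph{weakly determinantal} if $p^s$ has a definite determinantal representation for some $s\geq 1$. Allowing complex Hermitian pencils gives the same notion, because writing such a pencil as a real one squares its determinant.

\paragraph{Radon--Hurwitz numbers}
Write $s=2^{4a+b}u$ with $u$ odd and $0\leq b\leq 3$, and let $\rho(s)=8a+2^b$. Radon~\cite{Rad22} and Hurwitz~\cite{Hur23} proved that real $s\times s$ matrices $\Gamma_1,\ldots,\Gamma_n$ satisfying
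\begin{equation}
\label{eq:hurwitz}
\Gamma_i^T\Gamma_j+\Gamma_j^T\Gamma_i=2\delta_{ij}I_s\qquad\textup{for all $i,j$}
\end{equation}
exist if and only if $\rho(s)\geq n$. The least such $s$ lies between $2^{n/2-1}$ and $2^{\lceil n/2\rceil}$.

\subsection{Main results}

For the first derivative relaxation the multiplier can be removed, and all the ways of removing it can be listed.

\begin{theorem}
\label{thm:first}
Let $n\geq 4$. The polynomial $E_{n-1}^s$ on $\cS^n$ has a definite determinantal representation if and only if $\rho(s)\geq n$. Its representations are exactly the pencils
\begin{equation}
\label{eq:pencil}
A(X)=V^T(X\otimes I_s)V,
\end{equation}
where the columns of $V$ are a basis of $\{(y_1,\ldots,y_n)\in(\RR^s)^n:\sum_i\Gamma_i^Ty_i=0\}$ for some solution of~\eqref{eq:hurwitz}.
\end{theorem}

The determinant itself is weakly determinantal, and so is every hyperbolic polynomial of degree at most two~\cite{NT12}. Apart from these cases, the first derivative on real symmetric matrices is the only one that needs no multiplier.

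\begin{theorem}
\label{thm:higher}
Let $p$ be a $k$-fold derivative of the determinant on $\cS^n$ or $\cH^n$, with $1\leq k\leq n-3$. Then $p$ is weakly determinantal if and only if $k=1$ and the space is $\cS^n$. In every other case, if $qp^s$ has a definite determinantal representation for some polynomial $q$ and some $s\geq1$, then $q$ vanishes on all matrices of rank at most $n-k-3$.
\end{theorem}

The construction in Theorem~\ref{thm:first} is an instance of a general way to pass from vectors to matrices. Let the symmetric group $S_n$ act orthogonally on a Euclidean space $W$. A pencil $\varphi$ on $\RR^n$, with values acting on $W$, is \emph{equivariant} if $\varphi(g\cdot x)=g\varphi(x)g^{-1}$ for all $g\in S_n$. As in~\cite{Kum21}, we call $W$ \emph{short} if each of its irreducible constituents corresponds to a partition with at most two parts. An \emph{isospectral lift of multiplicity $s$} of $\varphi$ is a pencil $\Phi$ on $\cS^n$ such that, for every $X$, the matrices $\Phi(X)$ and $\varphi(\lambda(X))\otimes I_s$ have the same characteristic polynomial.

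\begin{theorem}
\label{thm:lift}
Let $n\geq 4$.
\begin{enumerate}
\item If $\rho(s)\geq n$, then every equivariant pencil on a short representation has an isospectral lift of multiplicity $s$. If $\rho(s)<n$, then some such pencil does not.
\item There is an equivariant pencil on the permutation representation on ordered pairs of distinct indices that has no isospectral lift of any multiplicity.
\end{enumerate}
\end{theorem}

The three theorems are proved in Sections~\ref{sec:first}, \ref{sec:higher}, and~\ref{sec:lift}. Some comments on the statements follow.
\begin{itemize}
\item The pencil~\eqref{eq:pencil} has size $(n-1)s$, so the smallest multiplier-free representation of $\psdcone{n}{1}$ has size $\Theta(n2^{n/2})$. Saunderson's multiplier reduces the size from exponential to quadratic.
\item The positive semidefinite matrices of rank $n-k-3$ lie in the cone of $p$. So in the negative cases of Theorem~\ref{thm:higher}, once $p$ has degree at least four, the zero set of every multiplier must meet the cone away from the origin.
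\item Kummer~\cite[Theorem 2.2]{Kum21} proved that $\{X:\varphi(\lambda(X))\psd0\}$ is spectrahedral whenever $W$ is short. Theorem~\ref{thm:lift} implies this, and reproduces the whole spectrum of $\varphi(\lambda(X))$ as well. Kummer's pencils can be much smaller than ours.
\item The representation in the second part of Theorem~\ref{thm:lift} has a single constituent that is not short, corresponding to $(n-2,1,1)$.
\end{itemize}

\subsection{Related work}

Sanyal~\cite{San13}, building on~\cite{COSW04}, showed that $\diag(x)|_{1_n^\perp}$ is a definite determinantal representation of $e_{n-1}$, where $1_n$ is the all-ones vector. Br\"and\'en~\cite{Bra14} represented the cones of all the $e_d$ using multipliers. The matrix versions of these results are the theorems of Saunderson and Kummer recalled above. Kummer and Netzer~\cite{KN26} have since shown that the cones of strictly hyperbolic polynomials are spectrahedral, while~\cite{Ope26} gives a hyperbolicity cone that is not.

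Br\"and\'en~\cite{Bra11} found the first hyperbolic polynomials that are not weakly determinantal, by means of non-representable polymatroids. Kummer, Plaumann, and Vinzant~\cite{KPV15} gave an obstruction based on sums of squares. Cubic examples are due to Saunderson~\cite{Sau19} and to Sra~\cite[Appendix D]{Sra26}, whose example has a spectrahedral cone. Our obstruction uses neither polymatroids nor sums of squares.

Clifford algebras were used to represent powers of quadratics by Netzer and Thom~\cite{NT12}. Netzer~\cite{Net26} uses them for cubics, and in~\cite[Proposition 3.4]{Net26} obtains quaternionic representations of certain cubics in five variables by passing to an orthogonal complement, as we do in Section~\ref{sec:construct}.

Several of our tools come from other subjects. The subspace in Theorem~\ref{thm:first} is the space of gamma-traceless vector-spinors of Rarita and Schwinger~\cite{RS41}. The case $n=3$ of Lemma~\ref{lem:factor} reduces to the classical description of Jordan homomorphisms on symmetric matrices~\cite{JR52}. The operators in Section~\ref{sec:short} are a real form of the representation of spins by Majorana fermions (see, e.g.,~\cite{Kit06}). The corresponding action of $\mathfrak{sl}_2$ on spinor-valued forms was studied by Slupinski~\cite{Slu96}.

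\section{Proof of Theorem~\ref{thm:first}}
\label{sec:first}

Both directions use one identity. Suppose $V$ and $\Gamma$ have full column rank and their ranges are orthogonal complements. Then, for invertible $Z$,
\begin{equation}
\label{eq:jacobi}
\frac{\det(V^TZV)}{\det(V^TV)}=\det(Z)\,\frac{\det(\Gamma^TZ^{-1}\Gamma)}{\det(\Gamma^T\Gamma)}.
\end{equation}
Indeed, each side depends only on the two ranges, and for orthonormal bases this is Jacobi's formula for complementary minors.

\subsection{The construction}
\label{sec:construct}

This part works for all $n\geq 2$. Stack a solution $\Gamma_1,\ldots,\Gamma_n$ of~\eqref{eq:hurwitz} into an $ns\times s$ matrix $\Gamma$. The equations~\eqref{eq:hurwitz} are equivalent to
\begin{equation}
\label{eq:trace}
\Gamma^T(Y\otimes I_s)\Gamma=\tr(Y)I_s\qquad\textup{for all $Y\in\cS^n$}.
\end{equation}
The columns of $V$ span the orthogonal complement of the range of $\Gamma$. Taking $Z=X\otimes I_s$ in~\eqref{eq:jacobi} gives
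\[ \det(V^T(X\otimes I_s)V)=c\,\det(X)^s\tr(X^{-1})^s=c\,E_{n-1}(X)^s,\qquad c=n^{-s}\det(V^TV).\]
This holds for invertible $X$, and hence for all $X$. Since $V^TV\pd0$, the pencil~\eqref{eq:pencil} is a definite determinantal representation of $E_{n-1}^s$.

\subsection{The converse}

We first determine the ranks of the matrices in an arbitrary representation, and then show that these ranks force the form~\eqref{eq:pencil}. The lemmas are stated in the generality needed for Section~\ref{sec:higher}.

For $p$ hyperbolic with respect to $e$, let $m_p(x)$ be the order of vanishing of $t\mapsto p(x+te)$ at $t=0$. This number does not change if $e$ is replaced by another interior point of the cone~\cite[Proposition 22]{Ren06}. If $A$ is a definite determinantal representation of $p^s$, then diagonalizing $A(x)$ and $A(e)$ simultaneously by congruence gives
\begin{equation}
\label{eq:nullity}
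\nul A(x)=s\,m_p(x).
\end{equation}

\begin{lemma}
\label{lem:mult}
Let $p$ be a $k$-fold derivative of the determinant on $\cS^n$ or $\cH^n$, with $k<n$.
\begin{enumerate}
\item If $m_p(X)\geq2$, then $\nul(X)\geq k+2$.
\item If $A$ is a definite determinantal representation of $p^s$, and $X\psd0$ has rank $r\leq n-k$, then $A(X)$ is positive semidefinite of rank $rs$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $m_{\det}(X)=\nul(X)$. When passing from a polynomial $g$ to $D_Cg$, compute both multiplicities in the direction $C$. We are then differentiating the real-rooted polynomial $t\mapsto g(X+tC)$. This lowers the order of each root by one, and by Rolle's theorem all new roots are simple. By induction,
\[ m_p(X)=\nul(X)-k\qquad\textup{whenever $m_p(X)\geq 2$ or $\nul(X)\geq k$.}\]
This proves the first claim. For the second, $X$ lies in the cone of $p$, so $A(X)\psd0$. The size of $A$ is $(n-k)s$, and $\nul A(X)=(n-r-k)s$ by~\eqref{eq:nullity}.
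\end{proof}

\begin{lemma}
\label{lem:factor}
Let $n\geq3$ and let $A:\cS^n\to\cS^N$ be linear. Suppose that $A(X)$ is positive semidefinite of rank $s\cdot\rank(X)$ for every $X\psd0$ of rank at most three. Then $A(X)=V^T(X\otimes I_s)V$ for some $ns\times N$ matrix $V$.
\end{lemma}
\begin{proof}
Let $F_{ij}$ be the matrix units, and put $G_{ij}=F_{ij}+F_{ji}$ for $i\neq j$.

Suppose first that $n=3$. Since $cA(I)\pm A(X)\psd0$ for large $c$, the kernel of $A(I)$ lies in the kernel of every $A(X)$. After removing this kernel and applying a congruence, we may assume that $N=3s$ and $A(I)=I$.

For an orthonormal basis $u_1,u_2,u_3$ of $\RR^3$, write $A(u_iu_i^T)=R_iR_i^T$ with $R_i$ of size $3s\times s$. The square matrix $R=(R_1\;R_2\;R_3)$ satisfies $RR^T=I$, so $R^TR=I$. Thus the $A(u_iu_i^T)$ are projections onto mutually orthogonal subspaces. The spectral theorem gives $A(X^2)=A(X)^2$ for all $X$, and so
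\[ A(XY+YX)=A(X)A(Y)+A(Y)A(X).\]
Choose orthonormal coordinates in which $A(F_{ii})=F_{ii}\otimes I_s$. The relations
\[ G_{ij}=F_{ii}G_{ij}+G_{ij}F_{ii}=F_{jj}G_{ij}+G_{ij}F_{jj},\qquad G_{ij}^2=F_{ii}+F_{jj}\]
show that the only non-zero blocks of $A(G_{ij})$ are in positions $(i,j)$ and $(j,i)$, and that these blocks are orthogonal matrices. Changing coordinates within the second and third blocks, we arrange that $A(G_{12})=G_{12}\otimes I_s$ and $A(G_{13})=G_{13}\otimes I_s$. Since $G_{23}=G_{12}G_{13}+G_{13}G_{12}$, we obtain $A(X)=X\otimes I_s$ for all $X$.

Now let $n$ be arbitrary, and fix an $s\times N$ matrix $V_1$ with $A(F_{11})=V_1^TV_1$. Any other such matrix is $OV_1$ with $O$ orthogonal. For $1<i<j$, apply the case $n=3$ to the matrices supported on $\{1,i,j\}$. After multiplying the three resulting blocks by a common orthogonal matrix, the first is $V_1$. We obtain $V_i$ and $V_j$ such that
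\begin{equation}
\label{eq:blocks}
A(F_{aa})=V_a^TV_a,\qquad A(G_{ab})=V_a^TV_b+V_b^TV_a
\end{equation}
for distinct $a,b\in\{1,i,j\}$. By the rank hypothesis, the rows of $V_1,V_i,V_j$ are linearly independent.

It remains to see that $V_i$ does not depend on the third index. Another choice gives $OV_i$ with $O$ orthogonal. Comparing the two expressions for $A(G_{1i})$ yields $(V_1\xi)^T(O-I)(V_i\xi)=0$ for all $\xi\in\RR^N$. The pair $(V_1\xi,V_i\xi)$ takes every value in $\RR^s\times\RR^s$, so $O=I$. Hence~\eqref{eq:blocks} holds for all $a\neq b$, and we obtain $V$ by stacking $V_1,\ldots,V_n$.
\end{proof}

Let $n\geq4$ and let $A$ be a definite determinantal representation of $E_{n-1}^s$. By Lemmas~\ref{lem:mult} and~\ref{lem:factor}, $A(X)=V^T(X\otimes I_s)V$ for an $ns\times(n-1)s$ matrix $V$. This matrix has full column rank because $A(I)\pd0$. Choose an $ns\times s$ matrix $\Gamma$ with $V^T\Gamma=0$ and $\Gamma^T\Gamma=nI_s$. Taking $Z=Y^{-1}\otimes I_s$ in~\eqref{eq:jacobi} gives
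\[ \det(\Gamma^T(Y\otimes I_s)\Gamma)=\tr(Y)^s,\]
where the constant is determined by $Y=I$. By continuity this holds for all $Y\in\cS^n$. Replacing $Y$ by $Y-(t/n)I$ shows that every eigenvalue of the symmetric matrix $\Gamma^T(Y\otimes I_s)\Gamma$ equals $\tr(Y)$. This is~\eqref{eq:trace}. So the blocks of $\Gamma$ satisfy~\eqref{eq:hurwitz}, and $\rho(s)\geq n$. Theorem~\ref{thm:first} is proved.\qed

\section{Proof of Theorem~\ref{thm:higher}}
\label{sec:higher}

The positive case follows from Theorem~\ref{thm:first} and the identity
\begin{equation}
\label{eq:direction}
D_C\det(X)=\det(C)\,E_{n-1}(C^{-1/2}XC^{-1/2}).
\end{equation}
In the other cases we find an obstruction by varying only a real $3\times3$ block of $X$.

We repeatedly use the following expansion, obtained by diagonalizing $P$. If $P$ and $B$ are Hermitian and $c_P$ is the product of the non-zero eigenvalues of $P$, then
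\begin{equation}
\label{eq:compress}
\det(P+\epsilon B)=c_P\,\epsilon^{\nul(P)}\det(B|_{\ker P})+O(\epsilon^{\nul(P)+1}).
\end{equation}
Equivalently, $\det(B+\tau P)$ has degree at most $\rank(P)$ in $\tau$, and the coefficient of $\tau^{\rank(P)}$ is $c_P\det(B|_{\ker P})$.

\subsection{An obstruction for $3\times3$ blocks}

\begin{lemma}
\label{lem:obstruct}
Let $M\in\cS^{3s}$, and suppose that $\nul(M+Y\otimes I_s)\in\{0,s\}$ for every $Y\in\cS^3$. Then there are $Y_0\in\cS^3$ and a two-dimensional subspace $U\subset\RR^3$ such that
\[ (M+Y_0\otimes I_s)|_{U\otimes\RR^s}=0.\]
\end{lemma}
\begin{proof}
The hypothesis and the conclusion are both unaffected by adding a matrix $Y\otimes I_s$ to $M$, or by applying a congruence $T\otimes I_s$ with $T$ invertible. Replacing $Y$ by $Y-tI$ in the hypothesis shows that every eigenvalue of $M+Y\otimes I_s$ has multiplicity exactly $s$.

Let $U\subset\RR^3$ be any subspace, and let $Y$ be $\tau$ times the projection onto $U^\perp$. As $\tau\to+\infty$, the $s\dim U$ smallest eigenvalues of $M+Y\otimes I_s$ converge to those of $M|_{U\otimes\RR^s}$, by~\eqref{eq:compress}, while the others tend to infinity. So the ordered eigenvalues of $M|_{U\otimes\RR^s}$ also come in consecutive groups of $s$ equal values. We apply this to lines and then to planes. Write
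\[ M(u,v)=(u\otimes I_s)^TM(v\otimes I_s)\qquad\textup{for $u,v\in\RR^3$.}\]

Taking $U$ to be a line shows that $M(u,u)$ is a scalar matrix. The scalar is a quadratic form in $u$, so after subtracting a matrix $Y\otimes I_s$ we may assume that $M(u,u)=0$ for all $u$. Then $M(u,v)=-M(v,u)=-M(u,v)^T$. Hence $M(u,v)=\omega(u\times v)$ for a linear map $\omega$ from $\RR^3$ to the skew-symmetric $s\times s$ matrices.

Next take $U=w^\perp$ for a unit vector $w$. The eigenvalues of $M|_{U\otimes\RR^s}$ are the singular values of $\omega(w)$ and their negatives, so these singular values are all equal. It follows that $\omega(w)^2=-(w^TRw)I_s$ for all $w\in\RR^3$, for some $R\psd0$. If $R$ is singular, then $\omega(w)=0$ for some $w\neq0$, and $U=w^\perp$ satisfies the conclusion.

We finish by showing that $R\pd0$ is impossible. Since $(Tu)\times(Tv)=\det(T)T^{-T}(u\times v)$, a congruence with $T$ a suitable multiple of $R^{1/2}$ reduces us to $R=I$. Then
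\[ M=\begin{bmatrix}0&\omega_3&-\omega_2\\-\omega_3&0&\omega_1\\\omega_2&-\omega_1&0\end{bmatrix},\qquad\omega_i\omega_j+\omega_j\omega_i=-2\delta_{ij}I_s.\]
The matrix $\theta=\omega_1\omega_2\omega_3$ commutes with each $\omega_i$ and satisfies $\theta^2=I_s$. Block multiplication gives
\[ M^2=2I+(I_3\otimes\theta)M.\]
For instance, the $(1,2)$ block of $M^2$ is $\omega_2\omega_1=\theta\omega_3$. Thus every eigenvalue $\mu$ of $M$ satisfies $\mu^2=2\pm\mu$, and so lies in $\{-2,-1,1,2\}$. But $M$ has trace zero and three distinct eigenvalues of equal multiplicity. No three distinct elements of $\{-2,-1,1,2\}$ sum to zero.
\end{proof}

The simplest application is to a cubic in seven variables, which we need again in Section~\ref{sec:long}. With
\begin{equation}
\label{eq:K}
K=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},
\end{equation}
define, for $Y\in\cS^3$ and $t\in\RR$,
\begin{equation}
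\label{eq:cubic}
h(Y,t)=\det(Y)-t^2\tr(Y)=\det\big(\diag(\lambda(Y))+\mathrm{i}tK\big).
\end{equation}
The last matrix is Hermitian, so $h$ is hyperbolic with respect to $(I,0)$, and $m_h(Y,t)$ is the nullity of that matrix.

\begin{proposition}
\label{prop:cubic}
The cubic $h$ is not weakly determinantal.
\end{proposition}
\begin{proof}
If a Hermitian $3\times 3$ matrix $H$ has rank at most one, then $H_{12}H_{23}H_{31}$ is real. Hence $m_h(Y,1)\leq1$ for all $Y$.

Suppose that $h^s=\det A$, normalized so that $A(I,0)=I$. Then $A(Y,0)$ has the eigenvalues of $Y$, each repeated $s$ times. By Lemma~\ref{lem:factor} we may assume that $A(Y,t)=Y\otimes I_s+tM$. By~\eqref{eq:nullity}, Lemma~\ref{lem:obstruct} applies to $M$ and gives $Y_0$ and $U=w^\perp$, with $w$ a unit vector. Comparing coefficients of $\tau^s$ in $\det A(Y+\tau ww^T,1)=h(Y+\tau ww^T,1)^s$ yields
\[ \det\big((Y-Y_0)|_U\big)^s=\big(\det(Y|_U)-1\big)^s\qquad\textup{for all $Y\in\cS^3$}.\]
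Setting $Y=Y_0$ gives $\det(Y_0|_U)=1$. Setting $Y=-Y_0$ then gives $4^s=0$, a contradiction.
\end{proof}

\subsection{No power is determinantal}
\label{sec:nopower}

Let $p=D_{C_1}\cdots D_{C_k}\det$ with $k\leq n-3$, where $k\geq2$ on $\cS^n$ and $k\geq1$ on $\cH^n$. For a subspace $W$, let $p_W$ be the $k$-fold derivative of the determinant on $W$ in the directions $C_1|_W,\ldots,C_k|_W$. Suppose that $A$ is a definite determinantal representation of $p^s$, of size $N=(n-k)s$.

For $Y\in\cS^3$ write $\widehat Y=Y\oplus0_{n-3}$. Let $B=B_0\oplus I_{n-3}$, where $B_0=I_3$ in the real case, and $B_0$ is positive definite with a non-real entry in the Hermitian case. Then $\nul(B+\widehat Y)$ is at most three in the real case and at most two in the Hermitian case. Either way it is less than $k+2$, so Lemma~\ref{lem:mult} gives
\begin{equation}
\label{eq:simple}
m_p(B+\widehat Y)\leq1\qquad\textup{for all $Y\in\cS^3$}.
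\end{equation}

Since $n-k\geq3$, Lemmas~\ref{lem:mult} and~\ref{lem:factor} apply to $Y\mapsto A(\widehat Y)$. The resulting matrix $V$ has rank $3s$, so after a congruence
\[ A(\widehat Y)=(Y\otimes I_s)\oplus0_{N-3s}.\]
Let $A_{22}$ be the lower right block, of size $N-3s$, of the positive definite matrix $A(B)$. Let $M$ be its Schur complement, with $M=A(B)$ if $N=3s$. Then $M+Y\otimes I_s$ has the same nullity as $A(B+\widehat Y)$, which is $0$ or $s$ by~\eqref{eq:nullity} and~\eqref{eq:simple}. Lemma~\ref{lem:obstruct} now gives $Y_0$ and $U=w^\perp$, with $w\in\RR^3$ a unit vector.

Put $P=ww^T\oplus 0_{n-3}$ and $W=\ker P$. Let $A'$ be the compression of $A$ to
\[ \ker A(P)=(U\otimes\RR^s)\oplus\RR^{N-3s}.\]
The Schur complement of $A_{22}$ in $A'(B+\widehat Y_0)$ is $(M+Y_0\otimes I_s)|_{U\otimes\RR^s}=0$. Therefore
\begin{equation}
\label{eq:double}
\nul A'(B+\widehat Y_0)=2s.
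\end{equation}
On the other hand, differentiating $\det(X+\tau P)=\det(X)+\tau\det(X|_W)$ in the directions $C_i$ gives $p(X+\tau P)=p(X)+\tau p_W(X|_W)$. Extracting the coefficient of $\tau^s$ from $\det A(X+\tau P)$, we find that $\det A'(X)$ is a positive multiple of $p_W(X|_W)^s$.

Now substitute $X=B+\widehat Y_0+tI$. Since $A'(I)\pd0$, it follows from~\eqref{eq:double} that $(B+\widehat Y_0)|_W$ has multiplicity two for $p_W$. By Lemma~\ref{lem:mult}, its nullity is at least $k+2\geq3$. This is impossible, because it is the direct sum of a $2\times2$ matrix and $I_{n-3}$. Hence $p$ is not weakly determinantal.

\subsection{Zeros of the multiplier}

Keep $p$ as in Section~\ref{sec:nopower}, and suppose that $qp^s=\det A$ with $A(I)\pd0$. Let $P\psd0$ have rank $r=n-k-3$, and suppose that $q(P)\neq0$. Put $W=\ker P$, which has dimension $k+3$.

By~\eqref{eq:compress}, the lowest degree part of $X\mapsto\det(P+X)$ is $c_P\det(X|_W)$. So the lowest degree part of $X\mapsto p(P+X)$ is the cubic $c_P\,p_W(X|_W)$, and
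\[ \det A(P+\epsilon X)=q(P)\,c_P^s\,\epsilon^{3s}\,p_W(X|_W)^s+O(\epsilon^{3s+1}).\]
Let $A'$ be the compression of $A$ to $\ker A(P)$, and expand the left-hand side using~\eqref{eq:compress}. Taking $X=I$ shows that $\nul A(P)=3s$. It follows that $\det A'(X)=c\,p_W(X|_W)^s$ for all $X$, with $c>0$.

Let $\Pi$ be the orthogonal projection onto $W$. Then $\det A'(\Pi+tI)$ is a positive multiple of $(1+t)^{3s}$, and $A'(I)\pd0$, so $A'(\Pi)\pd0$. Restricting $A'$ to matrices supported on $W$ therefore gives a definite determinantal representation of $p_W^s$. This contradicts Section~\ref{sec:nopower}, applied with $k+3$ in place of $n$.

We conclude that, for orthonormal vectors $u_1,\ldots,u_r$, the polynomial $q(\sum_it_iu_iu_i^*)$ vanishes whenever all $t_i>0$. It therefore vanishes for all real $t_i$. Theorem~\ref{thm:higher} is proved.\qed

\section{Proof of Theorem~\ref{thm:lift}}
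\label{sec:lift}

Sanyal's pencil $\diag(x)|_{1_n^\perp}$ is equivariant and acts on the short representation $(n-1,1)$. An isospectral lift of multiplicity $s$ is a definite determinantal representation of $E_{n-1}^s$. By Theorem~\ref{thm:first}, it cannot exist when $\rho(s)<n$. The other two assertions are proved below.

\subsection{Lifting pencils on short representations}
\label{sec:short}

Assume that $\rho(s)\geq n$. Let $S_n$ act on $\cF=(\RR^2)^{\otimes n}$ by permuting the factors. For a real $2\times2$ matrix $\sigma$, let $\sigma^{(i)}\in\End(\cF)$ act as $\sigma$ on the $i$th factor, and put $\bar\sigma=\sum_i\sigma^{(i)}$. We use two facts from Schur--Weyl duality. First, every short irreducible representation occurs in $\cF$. Second, the algebra $\cU$ of operators commuting with $S_n$ is generated by the operators $\bar\sigma$.

The idea is to attach a copy of $\End(\cF)$ to each orthonormal basis of $\RR^n$, in such a way that all the copies share the same $\cU$.

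\begin{lemma}
\label{lem:spins}
There is a Euclidean space $\cK$ of dimension $2^ns$ and a bilinear map $(\sigma,X)\mapsto\sigma[X]$ from $\RR^{2\times2}\times\cS^n$ to $\End(\cK)$ with the following property. For every $Q\in O(n)$ there is an algebra homomorphism $\pi_Q:\End(\cF)\to\End(\cK)$, orthogonally equivalent to $T\mapsto T\otimes I_s$, such that
\begin{equation}
\label{eq:piQ}
\pi_Q\Big(\sum_ix_i\sigma^{(i)}\Big)=\sigma[Q\diag(x)Q^T]\qquad\textup{for all $\sigma$ and $x$}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bigwedge$ be the exterior algebra of $\RR^n$. Let $a(v)$ be exterior multiplication by $v$, and put $b(v)=a(v)^T$. These operators satisfy
\[ a(u)a(v)+a(v)a(u)=0,\qquad b(u)a(v)+a(v)b(u)=(u^Tv)I.\]
Take a solution of~\eqref{eq:hurwitz} and define symmetric operators on $\RR^s\oplus\RR^s$ by
\[ \gamma(v)=\sum_iv_i\begin{bmatrix}0&\Gamma_i^T\\\Gamma_i&0\end{bmatrix}.\]
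For a unit vector $v$, the matrix $\sum_iv_i\Gamma_i$ is orthogonal. Hence $\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2(u^Tv)I$. Put
\[ \cK=\Big({\textstyle\bigwedge^{\mathrm{even}}}\otimes(\RR^s\oplus0)\Big)\oplus\Big({\textstyle\bigwedge^{\mathrm{odd}}}\otimes(0\oplus\RR^s)\Big),\]
which has dimension $2^ns$. The operator
\[ \sigma[vv^T]=\sigma_{11}\,b(v)a(v)\otimes I+\sigma_{12}\,b(v)\otimes\gamma(v)+\sigma_{21}\,a(v)\otimes\gamma(v)+\sigma_{22}\,a(v)b(v)\otimes I\]
preserves $\cK$ and is a homogeneous quadratic function of $v$. It therefore extends uniquely to a linear function $\sigma[X]$ of $X\in\cS^n$.

For a unit vector $v$, the operator $f=a(v)\otimes\gamma(v)$ satisfies $f^2=0$ and $f^Tf+ff^T=I$. So $f^Tf,\,f^T,\,f,\,ff^T$ form a system of $2\times2$ matrix units, and $\sigma\mapsto\sigma[vv^T]$ is a unital homomorphism that respects transposes. If $u\perp v$, then $a(u)$ and $b(u)$ anticommute with $a(v)$ and $b(v)$, while $\gamma(u)$ anticommutes with $\gamma(v)$. The two signs cancel, so the homomorphisms attached to $u$ and $v$ have commuting images.

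If $v_1,\ldots,v_n$ are the columns of $Q$, it follows that $\sigma^{(i)}\mapsto\sigma[v_iv_i^T]$ extends to a unital homomorphism $\pi_Q$ on $\End(\cF)=(\RR^{2\times2})^{\otimes n}$ that respects transposes. It satisfies~\eqref{eq:piQ}. Any such representation of a full matrix algebra is orthogonally equivalent to a multiple of the standard one, and the dimensions show that the multiplicity is $s$.
\end{proof}

By~\eqref{eq:piQ} we have $\pi_Q(\bar\sigma)=\sigma[I]$. Consequently the restriction of $\pi_Q$ to $\cU$ does not depend on $Q$. We denote it by $\pi$.

\begin{lemma}
\label{lem:extend}
For every equivariant linear map $\psi:\RR^n\to\End(\cF)$ there is a linear map $\widetilde\psi:\cS^n\to\End(\cK)$ such that $\widetilde\psi(Q\diag(x)Q^T)=\pi_Q(\psi(x))$ for all $Q\in O(n)$ and $x\in\RR^n$.
\end{lemma}
\begin{proof}
Write $\psi(x)=\sum_ix_i\psi_i$. The operator $\psi_n$ commutes with $S_{n-1}$. By Schur--Weyl duality for the first $n-1$ factors, it lies in the algebra generated by the operators $\bar\sigma-\sigma^{(n)}$ and $\tau^{(n)}$, for $\sigma,\tau\in\RR^{2\times 2}$. The relation
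\[ \bar\sigma\,\tau^{(n)}=\tau^{(n)}\bar\sigma+(\sigma\tau-\tau\sigma)^{(n)}\]
lets us move all the factors $\bar\sigma$ in a product to the right. So $\psi_n=\sum_\ell\sigma_\ell^{(n)}u_\ell$ for finitely many $\sigma_\ell\in\RR^{2\times2}$ and $u_\ell\in\cU$. By equivariance, $\psi_i=\sum_\ell\sigma_\ell^{(i)}u_\ell$ for every $i$. By~\eqref{eq:piQ}, the map $\widetilde\psi(X)=\sum_\ell\sigma_\ell[X]\,\pi(u_\ell)$ has the required property.
\end{proof}

Now let $\varphi$ be an equivariant pencil on a short representation $W$. Embed $W$ isometrically and equivariantly in $\cF^m$ for some $m$, and extend $\varphi(x)$ by zero on $W^\perp$. Then $\varphi$ is an $m\times m$ array of equivariant linear maps into $\End(\cF)$. The orthogonal projection $\Pi$ onto $W$ is an $m\times m$ array of elements of $\cU$.

Apply Lemma~\ref{lem:extend} to each entry of $\varphi$, and $\pi$ to each entry of $\Pi$. We obtain a linear map $\widetilde\varphi$ on $\cS^n$ and a fixed projection $\widetilde\Pi$ on $\cK^m$. For $X=Q\diag(x)Q^T$, Lemma~\ref{lem:spins} shows that the pair $(\widetilde\varphi(X),\widetilde\Pi)$ is simultaneously orthogonally equivalent to $(\varphi(x)\otimes I_s,\,\Pi\otimes I_s)$. The compression of $\widetilde\varphi$ to the range of $\widetilde\Pi$ is therefore an isospectral lift of $\varphi$ of multiplicity $s$.

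\subsection{A pencil with no isospectral lift}
\label{sec:long}

Index rows and columns by ordered pairs of distinct elements of $\{1,\ldots,n\}$, and define
\[ \varphi(x)_{(i,j),(k,\ell)}=(x_i+x_j)\,\delta_{ik}\delta_{j\ell}+(x_1+\cdots+x_n)(\delta_{j\ell}-\delta_{ik}).\]
This is an equivariant pencil. Put $t=x_1+\cdots+x_n$ and $D=\diag(x_1,x_2,x_3)$. The principal submatrix of $\varphi(x)$ indexed by $(2,3),(3,1),(1,2),(3,2),(1,3),(2,1)$ is
\begin{equation}
\label{eq:six}
\tr(D)\,I_6-\begin{bmatrix}D&-tK\\tK&D\end{bmatrix},
\end{equation}
with $K$ as in~\eqref{eq:K}. The block matrix in~\eqref{eq:six} is the real form of $D+\mathrm{i}tK$, so by~\eqref{eq:cubic} its determinant is $h(D,t)^2$.

Suppose that $\Phi$ is an isospectral lift of $\varphi$ of multiplicity $s$. For $Y\in\cS^3$ and $t\in\RR$, let
\[ X(Y,t)=Y\oplus\frac{t-\tr(Y)}{n-3}\,I_{n-3}.\]
This matrix has trace $t$. Let $x$ list its eigenvalues, starting with those of $Y$, and let $x^0$ be the diagonal of $X(I,0)$. Then $X(I,0)+\epsilon X(Y,t)$ has eigenvalues $x^0+\epsilon x$.

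The matrix $2I-\varphi(x^0)$ is diagonal, and its zero diagonal entries are at exactly the six pairs listed above. So $P=2I-\Phi(X(I,0))$ has nullity $6s$. Since the lift is isospectral,
\[ \det\Big(P+\epsilon\big(\tr(Y)I-\Phi(X(Y,t))\big)\Big)=\det\Big(2I-\varphi(x^0)+\epsilon\big(\tr(Y)I-\varphi(x)\big)\Big)^s.\]
Compare the coefficients of $\epsilon^{6s}$ using~\eqref{eq:compress} and~\eqref{eq:six}. We find that the pencil
\[ \Psi(Y,t)=\big(\tr(Y)I-\Phi(X(Y,t))\big)\big|_{\ker P}\]
has determinant $h(Y,t)^{2s}$. Moreover $\Psi(I,0)=3I-2I=I$. This contradicts Proposition~\ref{prop:cubic}, and Theorem~\ref{thm:lift} is proved.\qed

\section{Discussion}

\subsection{Consequences of the main results}

Saunderson deduced from his theorem that the first derivative of any definite determinant has a spectrahedral cone~\cite[Corollary 1]{Sau18}. This conclusion can be made multiplier-free for real pencils, but not for complex ones.

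\begin{corollary}
\label{cor:derivative}
If $p$ has a definite determinantal representation of size $\ell\geq2$ with respect to $e$, then $(D_ep)^s$ has one whenever $\rho(s)\geq\ell$. In contrast, the derivative $D_ep$ of a weakly determinantal polynomial need not be weakly determinantal, even if $p^2$ has a definite determinantal representation.
\end{corollary}
\begin{proof}
If $p=\det A$ and $C=A(e)\pd0$, then $D_ep(x)=(D_C\det)(A(x))$. The first claim follows from~\eqref{eq:direction} and Section~\ref{sec:construct}. For the second, let $p$ be the determinant on $\cH^4$ and apply Theorem~\ref{thm:higher}.
\end{proof}

The same improvement applies to the second derivative relaxation of the orthant, treated in~\cite[Corollary 2]{Sau18}.

\begin{corollary}
\label{cor:orthant}
For $n\geq3$, the polynomial $e_{n-2}(x_1,\ldots,x_n)^s$ has a definite determinantal representation whenever $\rho(s)\geq n-1$.
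\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:derivative} to Sanyal's representation of $e_{n-1}$, and use $D_{1_n}e_{n-1}=2e_{n-2}$.
\end{proof}

For $n\geq5$, then, $e_{n-2}(x)$ is weakly determinantal while $e_{n-2}(\lambda(X))$ is not. The obstruction in Theorem~\ref{thm:higher} cannot in general be detected on diagonal matrices.

\subsection{Questions}

\paragraph{Elementary symmetric polynomials}
Our results do not settle the analogue of Theorem~\ref{thm:higher} for the orthant. By~\cite{NT12,San13} and Corollary~\ref{cor:orthant}, $e_d(x_1,\ldots,x_n)$ is weakly determinantal if $d\leq2$ or $d\geq n-2$. Lemma~\ref{lem:obstruct} needs a full $3\times3$ block of variables, so it says nothing about the remaining degrees.

\begin{question}
For which $3\leq d\leq n-3$ is $e_d(x_1,\ldots,x_n)$ weakly determinantal?
\end{question}

\paragraph{Isospectral lifts}
Shortness cannot be omitted from Theorem~\ref{thm:lift}, but it is not necessary for an individual representation. For example, tensoring $W$ with the sign representation does not change its equivariant pencils.

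\begin{question}
For which irreducible representations of $S_n$ does every equivariant pencil have an isospectral lift?
\end{question}

\end{document}
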